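# The Sample Complexity of Polynomial-Time Learning in Linear Mixture Distributionally Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear mixture distributionally robust Markov decision process (DRMDP), the nominal kernel mixes $d$ known modes and an adversary perturbs the mixture weights. Liu and Xu learn such models using an intractable planning oracle, and ask whether statistical and computational efficiency can be achieved together. We determine what polynomial time can achieve. Under robust single-policy concentrability and an observability condition, $O(\log d)$ trajectories suffice for a learner with unlimited time. Without robustness, a linear program achieves the same. With robustness, a polynomial-time learner needs $d^{1-o(1)}$ trajectories, and $\tilde O(d)$ suffice. The lower bound assumes the non-uniform form of $\mathrm{FPT}\ne\mathrm{W}[1]$. It holds for every $f$-divergence and every nontrivial radius, and it persists when the learner can also interact with the environment or query a generative model. More generally, the optimal polynomial-time error with $K$ trajectories is $\min\{\sqrt{d/K},1\}$, while the minimax error is $\min\{\sqrt{d/K},K^{-1/4}\}$. Under the value-based coverage condition of Liu and Xu, no polynomial sample size suffices in polynomial time unless $\mathrm{NP}=\mathrm{RP}$, even when $d=2$.

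## 1 Introduction

In off-dynamics reinforcement learning (RL), a policy is trained in one environment and deployed in another. A DRMDP [2, 3] models this by evaluating each policy against the worst kernel in an uncertainty set. Liu and Xu [1] proposed a structured design for this set. The nominal kernel is a convex combination of $d$ known modes, and only the weights are perturbed. The resulting set can be much smaller than a ball around the kernel.

Their algorithm maximizes a doubly pessimistic value [4], and no efficient implementation is known. They leave open whether one algorithm can be both statistically and computationally efficient. The question matters most when $d$ is large. A modeler who does not know the right modes would like to use a very large dictionary of them. Since the weights lie in a simplex, one may hope to pay only $\log d$ for this. We therefore ask:

> ***How many samples does a polynomial-time learner need in a linear mixture DRMDP, and how much of this cost is caused by robustness?***

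Table 1 gives the answer. Here $K$ is the number of trajectories and $\rho$ is the radius. At the radius $\rho_{\max}$ the uncertainty set becomes the whole simplex, and nothing remains to be learned.

| | Unlimited time | Polynomial time |
|---|---|---|
| Non-robust, $\rho=0$ | $\min\{\sqrt{d/K},\,K^{-1/4}\}$ | $\min\{\sqrt{d/K},\,K^{-1/4}\}$ |
| Robust, $0<\rho<\rho_{\max}$ | $\min\{\sqrt{d/K},\,K^{-1/4}\}$ | $\min\{\sqrt{d/K},\,1\}$ |

*Table 1. Optimal suboptimality under Assumptions 3.1 and 3.2. We suppress logarithms, arbitrarily small powers of $d$, and polynomial factors in the horizon and in the constants of the two assumptions. The lower bound in the last cell assumes Hypothesis 5.1.*

Our contributions are the following.

- **An exponential price of robustness.** For every $f$-divergence and every nontrivial radius, a polynomial-time learner loses a constant fraction of the total reward until it has $d^{1-o(1)}$ samples (Theorem 5.2). This is our main result. The model is given as an explicit table, so robust planning and weight estimation are both easy. Online or generative access does not help.
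- **Matching algorithms.** Double pessimism over a polytope needs $O(\log d)$ samples (Theorem 4.1). For $\rho=0$, a linear program does as well without knowing the behavior policy (Theorem 4.3). For $\rho>0$, a pessimistic value iteration matches our computational lower bound (Theorem 4.4).
- **The open question in its original setting.** Under the coverage condition of [1], sample-efficient learning is NP-hard with two modes and a constant coverage coefficient (Theorem 5.4).

**Notations** We write $[n]=\{1,\dots,n\}$, $\Delta^{d-1}$ for the probability simplex in $\mathbb R^d$, and $e_i$ for its vertices. The largest absolute entry of a matrix $A$ is $\|A\|_{\max}$, and $\|x\|_A^2=x^\top Ax$. The letter $c$ denotes a positive constant.

## 2 Related works

Linear mixture MDPs have been studied online [7], offline [5] and in hybrid settings [8]. Uehara and Sun [5] give non-robust guarantees under partial coverage and raise the issue of computation. Blanchet et al. [4] extend this approach to robust MDPs, and [1] adapts it to perturbed mixture weights. All three rely on max-min oracles. Robust single-policy concentrability is used in [4, 6]. Mixture ambiguity sets on continuous state spaces appear in [9]. Logarithmic dependence on the dimension is known for sparse linear MDPs under a restricted eigenvalue condition on the data [10].

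Several robust planning objectives are NP-hard [11, 12, 13]. Such results do not exclude a learner that optimizes a different objective. Computational–statistical gaps for learning are known in RL with implicitly described state spaces [14, 15] and in supervised learning [16]. Our instances are explicit, and the gap in Table 1 disappears when robustness is removed.

We use several existing ideas. The rate $K^{-1/4}$ is that of convex aggregation [17], and our confidence set is of Dantzig type [18]. Our linear program combines occupancy formulations [20, 21], clipped occupancies [22] and moment matching under distribution shift [23]. Algorithm 3 follows pessimistic value iteration [19]. In the main lower bound, the commitment to hash values adapts the gap amplification of Marx [24], and the use of solved instances as advice is in the spirit of Ko [25]. Theorem 5.4 combines a random-clause test [26] with Selman's self-reduction [27].

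## 3 Linear mixture distributionally robust Markov decision process

We use the model of [1], with finite sets $\mathcal S$ and $\mathcal A$, horizon $H$, initial state $s_1$ and known rewards $r_h(s,a)\in[0,1]$. The known modes $\phi_i(\cdot|s,a)$, $i\in[d]$, are probability distributions on $\mathcal S$. They form the columns of a matrix $\Phi_{s,a}$, whose rows we denote by $\phi(s'|s,a)\in[0,1]^d$. The nominal kernel is
$$P_h^0(\cdot|s,a)=\Phi_{s,a}\theta_h^0,\qquad \theta_h^0\in\Delta^{d-1}\text{ unknown}.$$

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Let $D(\theta'\|\theta)=\sum_i\theta_if(\theta_i'/\theta_i)$, with the usual limiting conventions. The largest value of $D$ is
$$\rho_{\max}=f(0^+)+\lim_{x\to\infty}f(x)/x .$$
It equals $1$ for total variation (TV) and $\infty$ for KL and $\chi^2$. By $\rho=0$ we always mean the non-robust problem.

For $\theta=(\theta_h)_{h\in[H]}$, the set $\mathcal U(\theta)$ consists of the kernels $P_h(\cdot|s,a)=\Phi_{s,a}\theta'_{h,s,a}$ with $D(\theta'_{h,s,a}\|\theta_h)\le\rho$. The robust value of a policy is
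$$V_\theta^\pi=\inf_{P\in\mathcal U(\theta)}\mathbb E^{\pi,P}\sum_{h=1}^Hr_h(s_h,a_h).$$
For a Markov policy, the robust value functions $V^\pi_{h,\theta}$ satisfy the Bellman equation with the backup
$$\mathcal T_{\theta_h} V(s,a)=\min\{\langle\theta',\Phi_{s,a}^\top V\rangle:\ \theta'\in\Delta^{d-1},\ D(\theta'\|\theta_h)\le\rho\},$$
and some deterministic Markov policy is optimal [1, 2]. A backup is a convex program. For TV, KL and $\chi^2$ it can be solved to inverse-polynomial accuracy in polynomial time. Our running-time upper bounds assume this, and we ignore the resulting rounding errors.

**Offline dataset and learning goal** The learner receives $K$ independent trajectories $(s_h^\tau,a_h^\tau,s_{h+1}^\tau)_{h\in[H]}$, $\tau\in[K]$, generated in $P^0$ by an unknown behavior policy $\pi^b$. Its loss is $\mathrm{SubOpt}(\hat\pi)=\max_\pi V^\pi_{\theta^0}-V^{\hat\pi}_{\theta^0}$. Let $\mu_h^{\pi,P}$ be the law of $(s_h,a_h)$ under $\pi$ and $P$, and let $\mu_h^b=\mu_h^{\pi^b,P^0}$.

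**Assumption 3.1 (Robust single-policy concentrability).** There are a known $C\ge1$ and an optimal deterministic Markov policy $\pi^\star$ such that $\mu_h^{\pi^\star,P}\le C\mu_h^b$ for all $h$ and all $P\in\mathcal U(\theta^0)$.

Coverage alone is not enough, because the kernel need not determine the robust value. Suppose three modes succeed with probabilities $0,\frac12,1$. The weights $(0,1,0)$ and $(\frac12,0,\frac12)$ give the same kernel. For TV with $\rho\le\frac12$, their robust success probabilities are $\frac12-\frac\rho2$ and $\frac12-\rho$. The next assumption excludes this.

**Assumption 3.2 (Observability).** There is a known $L\ge1$ such that for all $h,s,a$, all $\theta\in\Delta^{d-1}$ and all $V:\mathcal S\to[0,1]$,
$$|\mathcal T_\theta V(s,a)-\mathcal T_{\theta_h^0}V(s,a)|\le L\|\Phi_{s,a}(\theta-\theta_h^0)\|_2 .$$

It does not require $\theta^0$ to be identifiable, and $L$ need not grow with $d$.

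**Lemma 3.3.** Assumption 3.2 holds in each of the following cases.

1. $\rho=0$ and every nominal transition has at most $B$ successors. Then $L=\sqrt B$.
2. $f$ and $\rho$ are arbitrary. At each $(s,a)$ where the modes are not all equal, the matrix $\Psi$ of distinct modes satisfies $\|\Psi u\|_2\ge\gamma\|u\|_2$ for all $u$, and each distinct mode has total nominal weight at least $p$ at every stage. Then $L=1/(\gamma p)$.

## 4 Algorithms and theoretical guarantees

Assumptions 3.1 and 3.2 are in force in this section. An algorithm that meets an empty feasible set returns an arbitrary policy. Let $\Sigma_{s,a}=\Phi_{s,a}^\top\Phi_{s,a}$, and define
$$\widehat\Sigma_h=\frac1K\sum_\tau\Sigma_{s_h^\tau,a_h^\tau},\qquad y_h=\frac1K\sum_\tau\phi(s_{h+1}^\tau|s_h^\tau,a_h^\tau),\qquad \xi=\sqrt{\frac{\log(4d^2HK)}{2K}} .$$

### 4.1 Unlimited time

We replace the confidence ellipsoid of [1] by the polytope
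$$\Theta_h=\{\theta\in\Delta^{d-1}:\|\widehat\Sigma_h\theta-y_h\|_\infty\le2\xi\}.$$

> **Algorithm 1.** Return a deterministic Markov policy that maximizes $\inf_{\theta\in\Theta_1\times\cdots\times\Theta_H}V_\theta^\pi$.

**Theorem 4.1.** Algorithm 1 satisfies
$$\mathbb E\,\mathrm{SubOpt}\le cH^2L\sqrt C\,\big(\log(4dHK)/K\big)^{1/4}.$$

**Proposition 4.2.** Fix $f$ and $0\le\rho<\rho_{\max}$, and let $d\ge4$. For every offline learner there is an instance with $H=3$ and $C,L=O(1)$ on which $\mathbb E\,\mathrm{SubOpt}\ge c\min\{\sqrt{d/K},K^{-1/4}\}$. The constants depend only on $f$ and $\rho$.

### 4.2 Polynomial time without robustness

We would like to optimize over occupancies dominated by $C\mu_h^b$, but $\mu_h^b$ is unknown and costly to estimate. Any measure with the same second moments will do in its place, and we can optimize over that measure as well.

> **Algorithm 2.**
> 1. Choose any $\hat\theta_h\in\Theta_h$ and set $\widehat P_h(\cdot|s,a)=\Phi_{s,a}\hat\theta_h$.
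> 2. Maximize $\sum_h\langle w_h,r_h\rangle$ over $w_h,\nu_h\in\mathbb R^{\mathcal S\times\mathcal A}$ subject to
> $$0\le w_h\le C\nu_h,\qquad \Big\|\sum_{s,a}\nu_h(s,a)\Sigma_{s,a}-\widehat\Sigma_h\Big\|_{\max}\le\xi,$$
> $$\sum_aw_1(s,a)\le\mathbf 1\{s=s_1\},\qquad \sum_aw_{h+1}(s',a)\le\sum_{s,a}w_h(s,a)\widehat P_h(s'|s,a).$$
> 3. Return $\hat\pi_h(a|s)\propto w_h(s,a)$, acting arbitrarily where $w_h(s,\cdot)=0$.

**Theorem 4.3.** For $\rho=0$, Algorithm 2 runs in polynomial time and satisfies the bound of Theorem 4.1.

### 4.3 Polynomial time with robustness

Let $\Lambda_h=I+K\widehat\Sigma_h$, $\tilde\theta_h=K\Lambda_h^{-1}y_h$ and $\iota=1+\sqrt{\log(2|\mathcal S|^2|\mathcal A|HK)}$.

> **Algorithm 3.**
> 1. By linear programming, find $\hat\theta_h\in\Delta^{d-1}$ such that $|\langle x,\hat\theta_h-\tilde\theta_h\rangle|\le\iota\|x\|_{\Lambda_h^{-1}}$ for every row $x=\phi(s'|s,a)$.
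> 2. Set $B_h(s,a)=2HL\iota\sqrt{\min\{1,\operatorname{tr}(\Sigma_{s,a}\Lambda_h^{-1})\}}$ and $\widehat V_{H+1}=0$.
> 3. For $h=H,\dots,1$, set $\widehat Q_h=\max\{0,\ r_h+\mathcal T_{\hat\theta_h}\widehat V_{h+1}-B_h\}$ and $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$.
> 4. Return the greedy policy.

**Theorem 4.4.** For every $\rho\ge0$, Algorithm 3 runs in polynomial time and satisfies
$$\mathbb E\,\mathrm{SubOpt}\le cH^2L\iota\sqrt{Cd/K}.$$

Together with Proposition 4.2, these theorems give three cells of Table 1 and the upper bound in the fourth.

## 5 Computational lower bounds

A *polynomial-time learner* is a randomized algorithm that receives the full tables of modes and rewards, the constants of the assumptions, and the dataset. It runs in time polynomial in the length of this input, so it may use time polynomial in $|\mathcal S|$, $|\mathcal A|$ and $d$. It may output any randomized, history-dependent policy, given as a circuit that samples the next action.

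### 5.1 Robust single-policy concentrability

**Hypothesis 5.1.** For every $c$ there is a $k$ such that $k$-Clique on $n$-vertex graphs has no Boolean circuits of size $O(n^c)$.

This is the non-uniform form of $\mathrm{FPT}\ne\mathrm W[1]$. By the reduction of [28], it follows from the non-uniform exponential time hypothesis.

In the next theorem the learner may also make $KH$ adaptive queries $(h,s,a)$, each answered by a sample from $P_h^0(\cdot|s,a)$. In particular, it may run $K$ online episodes.

**Theorem 5.2.** Assume Hypothesis 5.1, and fix $f$ and $0<\rho<\rho_{\max}$. There are constants $c,L>0$, depending only on $f$ and $\rho$, with the following property. For every polynomial-time learner, every $\lambda>0$ and every $\delta\in(0,1)$, there are instances with arbitrarily large $d$ such that:

1. Assumptions 3.1 and 3.2 hold with $C\le d^\delta$ and the constant $L$.
2. $H\le d^\delta$, and $|\mathcal S|$ and $|\mathcal A|$ are polynomial in $d$.
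3. With $K=\lfloor d^\lambda\rfloor$, the learner has
$$\mathbb E\,\mathrm{SubOpt}\ge cH\min\Big\{1,\sqrt{d^{1-\delta}/K}\Big\}.$$

Since $\delta$ is arbitrary, no polynomial-time learner has sample complexity $\mathrm{poly}(C,H,L,\log|\mathcal S||\mathcal A|)\cdot d^{0.99}$, even for accuracy $cH$. By Theorems 4.1 and 4.3, the factor $d^{0.99}$ can be replaced by $\log d$ if we drop either the time limit or robustness.

The mechanism is that the adversary can exploit a weight long before that weight affects the data. Our instances hide a vector $z=(z_0,\dots,z_t)$ in the weights of one late stage. It makes a tiny set of states dangerous, and $d^{1-o(1)}$ samples are needed to locate them. During the episode the agent names vertices of a graph. The adversary uses $z$ to choose $t$ of them, and its choices determine the final state. An agent that knows a $k$-clique can keep naming the same $k$ vertices, and is then safe for almost every $z$. Any other agent must name many vertices. This gives the adversary enough choices to reach a dangerous state.

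**Remark 5.3.** In the hard instances every transition has at most two successors, each of constant nominal probability. The weights are 3-sparse and are unknown at only one stage. For KL and $\chi^2$, the uncertainty sets coincide with the usual $(s,a)$-rectangular balls after an initial context has been drawn (Lemma A.1). If the context is treated as a random initial state, the same proof therefore applies to those balls with an explicit class of at most $d$ candidate kernels, as in [4].

### 5.2 Value-based partial coverage

For TV, [1] uses a different coverage condition. Let $\psi(s,a)$ be the entrywise minimum of $\Phi_{s,a}^\top V^{\pi^\star}_{h+1,\theta}$ and $\alpha$. The condition is
$$\mathbb E_{\mu_h^{\pi^\star,P}}[\psi\psi^\top]\preceq\frac{C^{\pi^\star}H^2}{K}\sum_\tau\phi(s_{h+1}^\tau|s_h^\tau,a_h^\tau)\,\phi(s_{h+1}^\tau|s_h^\tau,a_h^\tau)^\top. \tag{1}$$
It is required for all $h$, all $\alpha\in[0,H]$, all $\theta$ in their confidence region, and an associated worst-case kernel $P\in\mathcal U(\theta^0)$. Their guarantee is $\tilde O(dH^2C^{\pi^\star}/\sqrt K)$, with logarithmic dependence on the smallest positive transition probability.

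**Theorem 5.4.** Let $D$ be TV and fix $0\le\rho<\frac12$. There is a family of instances with $d=2$, $|\mathcal A|=3$ and all positive nominal probabilities at least $1/H$, such that:

1. With probability at least $1-2He^{-K/8}$, condition (1) holds with $C^{\pi^\star}=16$ for all $h$, $\alpha$, $\theta$ and $P\in\mathcal U(\theta^0)$.
2. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time offline learner with $K=\mathrm{poly}(|\mathcal S|,H)$ attains $\mathbb E\,\mathrm{SubOpt}\le H/8$ throughout the family.

Thus the guarantee of [1] cannot be made computationally efficient under its own assumptions, even with polynomial losses.

## 6 Discussion and conclusion

A large dictionary of modes is statistically almost free, and it is also computationally affordable for a non-robust learner. For a robust polynomial-time learner, each mode costs about one sample. This holds for every $f$-divergence, and interaction does not remove the cost.

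We have not optimized the exponents of $C$, $H$ and $L$. The degree of the polynomial in Theorem 5.2(2) depends on the learner. It remains open whether Hypothesis 5.1 can be weakened to $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and which structural properties of the modes restore the logarithmic rate.

## A Proofs in Section 3 and auxiliary lemmas

**Lemma A.1.** Partition $[d]$ into classes, and let $\bar\theta$ be the vector of class weights of $\theta$. The image of the ball $\{\theta':D(\theta'\|\theta)\le\rho\}$ under $\theta'\mapsto\bar\theta'$ is the ball of radius $\rho$ around $\bar\theta$. Moreover, $\theta\mapsto\mathcal T_\theta V(s,a)$ is convex.

*Proof.* One inclusion is the data processing inequality. For the other, split each target class weight in proportion to $\theta$, or arbitrarily if the class has $\theta$-weight zero. This preserves the divergence. For convexity, note that $D$ is jointly convex. A mixture of minimizers for two centers is therefore feasible for the mixed center. ∎

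*Proof of Lemma 3.3.* In case 1, the left side of Assumption 3.2 is at most the TV distance $\sum_{s'}\big(\Phi_{s,a}(\theta_h^0-\theta)\big)_+(s')$. This sum has at most $B$ nonzero terms, so Cauchy–Schwarz applies.

In case 2, there is nothing to prove where all modes are equal. Elsewhere, merge equal modes. By Lemma A.1 the backup is a convex function $F$ of the class weights, with values in $[0,1]$. Let $q$ and $q^0$ be the class weights of $\theta$ and $\theta_h^0$, and let $\eta=\|q-q^0\|_\infty/p$. We claim that $|F(q)-F(q^0)|\le\eta$.

This is trivial unless $0<\eta<1$. In that case the points $q^\pm=q^0\pm(q-q^0)/\eta$ lie in the simplex, and
$$q=(1-\eta)q^0+\eta q^+,\qquad q^0=\frac{q+\eta q^-}{1+\eta}.$$
Convexity gives the claim. Finally, $\|q-q^0\|_\infty\le\|\Psi(q-q^0)\|_2/\gamma=\|\Phi_{s,a}(\theta-\theta_h^0)\|_2/\gamma$. ∎

Define
$$\omega(x)=\max\{x':D((x',1-x')\|(x,1-x))\le\rho\}.$$
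By Lemma A.1, this is the largest weight that the adversary can give to a set of modes of nominal weight $x$.

**Lemma A.2.** Let $0\le\rho<\rho_{\max}$.

1. If $0\le x<x+\epsilon\le1$, then $1-\omega(x+\epsilon)\le(1-\epsilon)(1-\omega(x))$.
2. There is a dyadic $p\in(0,\frac14]$ with $\omega(2p)<1$.
3. If $\rho>0$, there is a dyadic $\beta\in(0,\frac12)$ such that the points $(\frac12\pm\beta,\frac12\mp\beta)$ lie in the ball around $(\frac12,\frac12)$.

*Proof.* The function $1-\omega$ is convex, nonnegative and zero at $1$. Write $x+\epsilon$ as a convex combination of $x$ and $1$. The coefficient of $1$ is at least $\epsilon$, which gives part 1. As $x\to0$,
$$D((1,0)\|(x,1-x))=xf(1/x)+(1-x)f(0^+)\to\rho_{\max}.$$
Balls are closed, so part 2 follows. Part 3 holds because $f$ is continuous at $1$. ∎

## B Suboptimality analysis

**Lemma B.1.** Suppose that $W_{H+1}=0$ and that, for all $h$, $s$ and $a=\pi_h^\star(s)$,
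$$W_h(s)\ge r_h(s,a)+\mathcal T_{\theta_h^0}W_{h+1}(s,a)-E_h(s,a).$$
Then $V_{\theta^0}^{\pi^\star}-W_1(s_1)\le\sum_h(C\,\mathbb E_{\mu_h^b}E_h^2)^{1/2}$.

*Proof.* Let $P\in\mathcal U(\theta^0)$ attain every backup in the hypothesis. Unrolling gives
$$W_1(s_1)\ge\mathbb E^{\pi^\star,P}\sum_h(r_h-E_h)\ge V_{\theta^0}^{\pi^\star}-\sum_h\mathbb E_{\mu_h^{\pi^\star,P}}E_h .$$
Apply Cauchy–Schwarz and Assumption 3.1. ∎

Call $\nu\ge0$ *matched at stage $h$* if $\|\sum_{s,a}\nu(s,a)\Sigma_{s,a}-\widehat\Sigma_h\|_{\max}\le\xi$.

**Lemma B.2.** With probability at least $1-1/K$, the following holds for all $h$. The measure $\mu_h^b$ is matched, $\theta_h^0\in\Theta_h$, and for every matched $\nu$ and every $\theta\in\Theta_h$,
$$\sum_{s,a}\nu(s,a)\|\Phi_{s,a}(\theta-\theta_h^0)\|_2^2\le12\xi .$$

*Proof.* Let $\Sigma_h=\mathbb E_{\mu_h^b}\Sigma_{s,a}$. The entries of $\widehat\Sigma_h$ and $y_h$ are averages of independent $[0,1]$ variables, with means given by $\Sigma_h$ and $\Sigma_h\theta_h^0$. There are at most $2d^2H$ entries. By Hoeffding's inequality, all are within $\xi$ of their means with probability at least $1-1/K$. This gives the first two claims.

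For $u=\theta-\theta_h^0$ we have $\|u\|_1\le2$ and $\|\widehat\Sigma_hu\|_\infty\le4\xi$. The displayed sum is thus at most $u^\top\widehat\Sigma_hu+\xi\|u\|_1^2\le12\xi$. ∎

In each proof below, the failure event adds at most $H/K$ to the expectation. This term is absorbed by the stated bounds.

### B.1 Proof of Theorem 4.1

Work on the event of Lemma B.2. With $\theta$ ranging over $\prod_h\Theta_h$,
$$V_{\theta^0}^{\hat\pi}\ge\inf_\theta V_\theta^{\hat\pi}\ge\inf_\theta V_\theta^{\pi^\star}.$$
For each such $\theta$, apply Lemma B.1 with $W_h=V_{h,\theta}^{\pi^\star}$ and $E_h=HL\|\Phi_{s,a}(\theta_h-\theta_h^0)\|_2$. We obtain $\mathrm{SubOpt}\le H^2L\sqrt{12C\xi}$. ∎

### B.2 Proof of Theorem 4.3

Work on the same event. Let $E_h(s,a)$ be the TV distance between $\widehat P_h(\cdot|s,a)$ and $P_h^0(\cdot|s,a)$. Since $\rho=0$, Assumption 3.2 gives $E_h\le L\|\Phi_{s,a}(\hat\theta_h-\theta_h^0)\|_2$. Every feasible $w_h$ has mass at most one. Cauchy–Schwarz and Lemma B.2 therefore give
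$$\langle w_h,E_h\rangle\le\eta:=L\sqrt{12C\xi}.$$

We first bound the optimum from below. Take $\nu_h=\mu_h^b$. Let $w_h$ be the occupancy of $\pi^\star$ under the substochastic kernels $\min\{\widehat P_h,P_h^0\}$. The flow constraints hold, and $w_h\le\mu_h^{\pi^\star,P^0}\le C\nu_h$. So this point is feasible. It loses mass $\langle w_h,E_h\rangle\le\eta$ at stage $h$, so its objective is at least $V_{\theta^0}^{\pi^\star}-H^2\eta$.

Now let $w$ be optimal. Write $\bar w_h(s)=\sum_aw_h(s,a)$ and $V_h=V_{h,\theta^0}^{\hat\pi}$. The flow constraints and $0\le V_{h+1}\le H$ give
$$\langle\bar w_h,V_h\rangle=\langle w_h,r_h+P_h^0V_{h+1}\rangle\ge\langle w_h,r_h\rangle-H\eta+\langle\bar w_{h+1},V_{h+1}\rangle .$$
Summing over $h$ yields $V_{\theta^0}^{\hat\pi}\ge V_{\theta^0}^{\pi^\star}-2H^2\eta$. ∎

### B.3 Proof of Theorem 4.4

Fix $h$ and condition on the pairs $(s_h^\tau,a_h^\tau)$. Write $\Phi_\tau=\Phi_{s_h^\tau,a_h^\tau}$. For a fixed vector $x$, let $v_\tau=\Phi_\tau\Lambda_h^{-1}x\in\mathbb R^{\mathcal S}$. Then
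$$\langle x,\tilde\theta_h-\theta_h^0\rangle=\sum_\tau\big(v_\tau(s_{h+1}^\tau)-\mathbb E\,v_\tau(s_{h+1}^\tau)\big)-x^\top\Lambda_h^{-1}\theta_h^0 .$$
The last term is at most $\|x\|_{\Lambda_h^{-1}}$ in absolute value. The summands are independent, with ranges of length at most $\sqrt2\|v_\tau\|_2$, and $\sum_\tau\|v_\tau\|_2^2\le\|x\|_{\Lambda_h^{-1}}^2$. By Hoeffding's inequality and a union bound over rows and stages, every $\theta_h^0$ is feasible in step 1 with probability at least $1-1/K$.

On this event, summing over rows gives
$$\|\Phi_{s,a}(\hat\theta_h-\theta_h^0)\|_2^2\le4\iota^2\operatorname{tr}(\Sigma_{s,a}\Lambda_h^{-1}).$$
Both backups lie in $[0,H]$, so Assumption 3.2 gives $|\mathcal T_{\hat\theta_h}\widehat V_{h+1}-\mathcal T_{\theta_h^0}\widehat V_{h+1}|\le B_h$. Backward induction shows that $\widehat V_h\le V_{h,\theta^0}^{\hat\pi}$. Lemma B.1 with $W_h=\widehat V_h$ and $E_h=2B_h$ then yields
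$$\mathrm{SubOpt}\le2\sum_h(C\,\mathbb E_{\mu_h^b}B_h^2)^{1/2}.$$

Let $(s,a)\sim\mu_h^b$ be independent of the data. Let $\lambda_i\ge0$ be the eigenvalues of $\Lambda_h^{-1/2}\Sigma_{s,a}\Lambda_h^{-1/2}$. Then
$$\min\Big\{1,\sum_i\lambda_i\Big\}\le2\sum_i\frac{\lambda_i}{1+\lambda_i}=2\operatorname{tr}\big(\Sigma_{s,a}(\Lambda_h+\Sigma_{s,a})^{-1}\big).$$
The $K+1$ pairs are exchangeable, so the right side has expectation at most $2d/(K+1)$. Jensen's inequality completes the proof. ∎

### B.4 Proof of Proposition 4.2

Take $p$ from Lemma A.2. Let $m$ be the largest power of two that is at most $\min\{d/4,\sqrt K\}$. Let $W$ be an $m\times m$ Hadamard matrix, and let $\epsilon=\frac p4\sqrt{m/K}$.

At stage 1, every mode draws a uniform context $j\in[m]$. At stage 2, the agent picks $a\in\{\pm1\}$. A mode $(i,\sigma)\in[m]\times\{\pm1\}$ leads to a bad state if $a\sigma W_{ji}=1$, and to a good state otherwise. All other modes lead to the good state. The only reward is $1$, in the good state at stage 3.

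For $\zeta\in\{\pm1\}^m$ let $u=\epsilon W^\top\zeta/m$. Then $Wu=\epsilon\zeta$ and $\|u\|_1\le\epsilon\sqrt m\le p/4$. At every stage, give the modes $(i,\sigma)$ total weight $4p$, with $\theta_{(i,1)}-\theta_{(i,-1)}=2u_i$. The nominal probability of the bad state is then $2p+a\epsilon\zeta_j$. Let $\pi^b$ be uniform at stage 2 and play a fixed action elsewhere. Both assumptions hold with $C=L=1/p$.

By Lemma A.2, a wrong action costs at least $2\epsilon(1-\omega(2p))$. Flipping one $\zeta_j$ changes the law of the data by KL divergence at most $(K/m)\,8\epsilon^2/p\le\frac18$, and hence by TV distance at most $\frac14$. For uniform $\zeta$, the learner therefore errs in each context with probability at least $\frac38$. ∎

## C Proof of Theorem 5.2

Take $p$ and $\beta$ from Lemma A.2, and set
$$v=1-\omega(p)>0,\qquad t=\lceil3/(\delta\beta^2)\rceil .$$
Fix $k\ge2$, to be chosen at the end. Let $M$ tend to infinity through powers of two. Constants in $O(\cdot)$ may depend on $k$ and on the other fixed parameters.

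### C.1 Two combinatorial lemmas

Let $U_1,\dots,U_k$ be disjoint copies of the set of polynomials of degree less than $k$ over $\mathbb F_M$. Each has $n=M^k$ elements. Let $U$ be their union. We consider $k$-partite graphs with these parts. Any $k$-Clique instance on at most $n$ vertices reduces to such a graph, by taking $k$ copies of its vertex set and padding with isolated vertices.

A *pass* on a graph $G$ has one *block* for each $a\in\mathbb F_M$. In block $a$, the agent first commits to a vector $y\in\mathbb F_M^k$. Then, for each pair $i<i'$ in a fixed order, it names an edge $(u,u')\in U_i\times U_{i'}$ of $G$ with $u(a)=y_i$ and $u'(a)=y_{i'}$.

A completed block is *consistent* if it names only one vertex from each part. These vertices then form a $k$-clique. Conversely, an agent that knows a clique can use it in every block. Let $g=\lfloor\sqrt{M/k}\rfloor$.

**Lemma C.1.** A completed pass with no consistent block names at least $g$ distinct vertices.

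*Proof.* Each block $a$ names two distinct polynomials in one part that agree at $a$. A given pair agrees at fewer than $k$ points. If $N$ vertices are named, then $kN^2\ge M$. ∎

**Lemma C.2.** Let $\eta=1/(100t)$ and $m=\lceil(1+\log(kn))/\eta\rceil$. There are sets $\Gamma(u)\subseteq[g]$, $u\in U$, each of size at most $m$, such that the sets of any $g$ distinct vertices cover at least $(1-\eta)g$ elements.

*Proof.* Let each $\Gamma(u)$ consist of $m$ independent uniform draws. A given set of $g$ vertices misses a given set of at least $\eta g$ elements with probability at most $e^{-\eta mg}$. The union bound gives $(kn)^g2^ge^{-\eta mg}<1$. ∎

### C.2 The instances

The modes are $+$, $-$ and the elements $z=(z_0,\dots,z_t)$ of $\mathcal Z=\{0,1\}\times[g]^t$. Thus $d=2g^t+2=\Theta(M^{t/2})$. Let $K=\lfloor d^\lambda\rfloor$, and let $X$ be the power of two in $[100K,200K)$.

Take graphs $\mathbf G=(G_1,\dots,G_X)$, each containing a $k$-clique. An episode proceeds as follows.

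1. **Context.** A uniform $x\in[X]$ is drawn one bit at a time, identically under all modes.
2. **Guess.** The agent chooses $b\in\{0,1\}$.
3. **Passes.** The agent makes $t$ passes on $G_x$. Pass $j$ has a register $R_j$, initially empty. Each named edge is followed by one *vote* on each of its two endpoints. A vote consists of $\ell$ coin flips, where mode $+$ gives heads and all other modes give tails. The endpoint is written to $R_j$ if heads have the majority, or if this is the first vote of the pass.
4. **Test.** The state is a *$z$-trap* if $b=z_0$ and $z_j\in\Gamma(R_j)$ for all $j\in[t]$. Mode $+$ leads to the state *bad*, and mode $-$ to the state *good*. Mode $z$ leads to *bad* from a $z$-trap, and to *good* otherwise.

An illegal move leads directly to *bad*. The agent's moves are deterministic and do not depend on the mode. Where the agent has no decision, all actions have the same effect. We set $\Gamma(\text{empty})=\emptyset$.

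Let $H_0$ be the stage of the test, and let $H=2H_0$. The states *good* and *bad* are absorbing. The reward is $1$ in *good* and $0$ elsewhere.

There are $J=tMk(k-1)$ votes. Let $\ell$ be the least odd integer that is at least $\log(100J)/(2\beta^2)$. Then
$$H=O(M\log M),\qquad 2^\ell=O(M^{1/\beta^2}),\qquad d^\delta=\Omega(M^{3/(2\beta^2)}). \tag{2}$$

A non-absorbing state records the stage, the context bits drawn so far, $b$, the registers, the current commitment, the current edge and the current count of heads. Each of the last three is erased when it is no longer in use. We include all such tuples, so $\mathcal S$ does not depend on $\mathbf G$. We have
$$|\mathcal S|=O(n^{t+5}K),\qquad |\mathcal A|=O(n^2),\qquad d=O(n^t). \tag{3}$$
The exponents in (3) do not depend on $k$. Since $n=M^k$, the sizes $|\mathcal S|$ and $|\mathcal A|$ are polynomial in $d$.

Let $\epsilon$ be the largest power of two that is at most $\frac12\min\{1,\sqrt{d^{1-\delta}/K}\}$. The instance $\mathcal I(\mathbf G,z)$ has weights
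$$\theta_{H_0}^0=p\,e_++\epsilon\,e_z+(1-p-\epsilon)\,e_-,\qquad \theta_h^0=\tfrac12(e_++e_-)\quad(h\ne H_0).$$
The *reference instance* $\mathcal I(\mathbf G,\bot)$ has $0$ in place of $\epsilon$. The tables given to the learner do not depend on $z$.

The behavior policy chooses $b$ uniformly and uses the lexicographically first clique of $G_x$ in every block. Elsewhere it plays a default action. It does not depend on $z$ either. Let $\pi^\star$ be the same policy with $b=1-z_0$.

**Lemma C.3.** In $\mathcal I(\mathbf G,z)$, the policy $\pi^\star$ is optimal and has value $H_0v$. Assumptions 3.1 and 3.2 hold with $C=2^{tk^2+\ell+1}/p$ and $L=1/p$.

*Proof.* At the test, the nominal probability of *bad* is $p+\epsilon$ at a $z$-trap and $p$ elsewhere. By Lemmas A.1 and A.2, the worst-case probability of *good* is at most $(1-\epsilon)v$ at a trap and exactly $v$ elsewhere. So no policy has value above $H_0v$. The policy $\pi^\star$ always reaches a test that is not a trap, so it attains this value.

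Wherever the modes differ, they take two values. These are distinct point masses, and each has nominal weight at least $p$. Lemma 3.3 gives $L=1/p$.

For coverage, consider a state at a stage $h\le H_0$ that $\pi^\star$ can reach under some $P\in\mathcal U(\theta^0)$. Its probability is at most that of its context bits, which does not depend on $P$. Condition on these bits, and consider $\pi^b$ under $P^0$.

- The guess matches with probability at least $\frac12$. The commitment and the edge are determined by the context and the stage.
- Every block names the same sequence of vertices. A vertex in $R_j$ was therefore the subject of one of the last $k^2$ completed votes of pass $j$. It is in $R_j$ if it won that vote and all later completed votes of the pass were lost. Votes are fair and independent, so all registers match with probability at least $2^{-tk^2}$.
- Independently, the current count matches with probability at least $2^{-\ell}$.

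The ratio of occupancies is thus at most $2^{tk^2+\ell+1}$. After the test, both remaining states have probability at least $p$ under $\pi^b$. ∎

By (2), $C,H\le d^\delta$ for large $M$. This proves parts 1 and 2 of the theorem.

### C.3 The samples do not reveal $z$

**Lemma C.4.** Fix $\mathbf G$ and draw $z$ uniformly. Compare the law of $(z,\hat\pi)$ when the learner is trained on $\mathcal I(\mathbf G,z)$ with its law when the learner is trained on $\mathcal I(\mathbf G,\bot)$. For large $M$, uniformly in $\mathbf G$, their TV distance is at most $0.01$.

*Proof.* The two kernels differ only at $z$-traps at stage $H_0$. There, the KL divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(p+\epsilon)$ is at most $4\epsilon^2/p$.

Let $N_z$ count the transitions from such states that the learner observes, in the dataset or through queries. It observes at most $2KH$ tests. Each test state is a trap for at most $m^t$ values of $z$. Hence $\sum_zN_z\le2KHm^t$.

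Apply the chain rule, taking expectations in the reference instance. The KL divergence between the two laws is at most
$$\frac{2KHm^t}{2g^t}\cdot\frac{4\epsilon^2}{p}=O(Hm^td^{-\delta}).$$
This tends to zero by (2), since $m=O(\log M)$. Pinsker's inequality completes the proof. ∎

### C.4 A safe policy exhibits a clique

Call a vertex $u$ named in pass $j$ *marked* if $z_j\in\Gamma(u)$. Define a kernel $P^z\in\mathcal U(\theta^0)$ as follows. In a vote on a marked vertex, heads has probability $\frac12+\beta$. In any other vote, it has probability $\frac12-\beta$. At the test, $P^z$ is the worst case. The state determines the vertex under vote, so $P^z$ is Markov.

Let $F(z,\pi)$ be the probability, under $\pi$ and $P^z$, of making an illegal move or reaching a $z$-trap. The first paragraph of the proof of Lemma C.3 gives
$$\mathrm{SubOpt}(\pi)\ge H_0v\epsilon\,F(z,\pi). \tag{4}$$

**Lemma C.5.** Fix any randomized, history-dependent policy $\pi$. Draw $z$ uniformly and run $\pi$ under $P^z$. Then
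$$\Pr(\text{some block is consistent})\ge0.98-2\,\mathbb E_zF(z,\pi).$$

*Proof.* By Hoeffding's inequality, the probability that some vote goes against its bias is at most $Je^{-2\beta^2\ell}\le0.01$.

Let $\mathcal E_j$ be the event that pass $j$ is completed with no consistent block and no marked vertex. We claim that $\Pr(\mathcal E_j)\le\eta$.

Fix $z_1,\dots,z_{j-1}$, the context, the policy's randomness, and uniform variables that decide the coin flips. Consider a shadow run in which every vertex of pass $j$ is treated as unmarked. Up to the end of that pass, the shadow run does not depend on $z_j$. On $\mathcal E_j$ it coincides there with the real run. So $\mathcal E_j$ requires that the shadow pass is completed with no consistent block, and that $z_j$ lies outside $\Gamma(u)$ for every vertex $u$ it names. By Lemmas C.1 and C.2, this holds for at most an $\eta$ fraction of the values $z_j$. This proves the claim.

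Hence, with probability at least $0.99-t\eta=0.98$, all votes follow their bias and no $\mathcal E_j$ occurs. Suppose in addition that no move is illegal and no block is consistent. Then every pass names a marked vertex. That vertex enters the register, and only marked vertices can replace it. So all registers are marked at the test.

Let $\mathcal B$ be the event that some move is illegal, or that the test is reached with all registers marked. We have shown that
$$\Pr(\mathcal B)\ge0.98-\Pr(\text{some block is consistent}).$$
The run before the test is independent of $z_0$. Given that run, $b=z_0$ with probability $\frac12$. Therefore $\mathbb E_zF\ge\frac12\Pr(\mathcal B)$. ∎

### C.5 The reduction

Suppose that for all large $M$, all $\mathbf G$ and all $z$, the learner satisfies
$$\mathbb E\,\mathrm{SubOpt}\le H_0v\epsilon/10. \tag{5}$$
By (4), $\mathbb EF(z,\hat\pi)\le0.1$. If the learner is trained on the reference instance and $z$ is independent and uniform, Lemma C.4 gives $\mathbb EF(z,\hat\pi)\le0.11$. By Lemma C.5, one episode of this $\hat\pi$ under $P^z$ exhibits a clique in the graph of its context with probability at least $0.76$.

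Generating the dataset requires cliques, which we supply as advice. Let $\mathcal Y$ be any nonempty set of $k$-partite graphs on $U$ that contain a $k$-clique. Draw $G_1,\dots,G_X$ independently and uniformly from $\mathcal Y$. Train on the reference instance, and run the evaluation episode up to the test. Its context $x^*$ occurs in the dataset with probability at most $K/X\le0.01$. With probability at least $\frac34$, therefore, $x^*$ is absent from the dataset and a clique of $G_{x^*}$ is exhibited.

By averaging, we can fix $x^*$, $z$, the other graphs and all random choices so that two things hold. First, $x^*$ is absent from the dataset. Second, the procedure succeeds for at least $\frac34$ of the graphs $G_{x^*}\in\mathcal Y$. The dataset is now a fixed string that does not depend on $G_{x^*}$.

Hardwire these objects and $\Gamma$ into a circuit with input $G_{x^*}$. The circuit builds the tables and runs the learner. It answers the learner's queries from the tables and the known reference weights. It then simulates the evaluation episode and checks for a consistent block. It accepts at least $\frac34$ of $\mathcal Y$, and never accepts a graph without a $k$-clique. By (3), its size is $O(n^{c_1})$, where $c_1$ depends on the learner, $t$ and $\lambda$, but not on $k$.

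Start with all graphs that contain a $k$-clique, and repeat the construction on those not yet accepted. There are at most $2^{(kn)^2}$ graphs, so $(kn)^2$ repetitions suffice. The disjunction of these circuits decides the partite problem in size $O(n^{c_1+2})$. Consecutive values of $n=M^k$ differ by the factor $2^k$. By padding, $k$-Clique has circuits of size $O(n^{c_1+2})$ for all $n$.

Now choose $k$ from Hypothesis 5.1 for the exponent $c_1+2$. For this $k$, (5) must fail for infinitely many $M$. On the corresponding instances,
$$\mathbb E\,\mathrm{SubOpt}>\frac{H_0v\epsilon}{10}\ge\frac v{80}\,H\min\Big\{1,\sqrt{d^{1-\delta}/K}\Big\}. \qquad ∎$$

## D Proof of Theorem 5.4

**Construction.** Let $F_0$ and $F_1$ be CNF formulas on $n$ variables, each with at most $m=\mathrm{poly}(n)$ clauses of at most three literals. Suppose exactly one is satisfiable, by an assignment $x^*$. Set
$$\gamma=2^{-n-2},\qquad q=1-(\tfrac12-\rho)^3/m,$$
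and choose $N=O(mn)$ with $N\ge m$ and $q^{N-1}\le\gamma^2$. The two modes are *true* and *false*. At $s_1$, the actions are $0$, $1$ and *probe*. Later actions have no effect.

Action $i$ starts up to $N$ rounds of $n+1$ stages each. The first stage of a round draws a uniform clause of $F_i$, under either mode. In the $j$-th of the next $n$ stages, the mode supplies the value of variable $j$. The state records the position, the clause, and whether the clause has been satisfied.

If a round ends with its clause unsatisfied, the process enters an absorbing good state. If all $N$ clauses are satisfied, it enters an absorbing bad state. Let $H=2(1+N(n+1))$. The reward is $1$ in the good state during the last $H/2$ stages, and $0$ otherwise. The nominal weights spell out $x^*$ in every round, and equal *true* at all other stages.

From the action *probe* onwards, the process moves between two states of reward zero. At every step their probabilities are $\frac12\pm\gamma$ under *true* and $\frac12\mp\gamma$ under *false*. The behavior policy always probes.

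**Values.** The action *probe* and the satisfiable formula both have robust value zero. Consider the unsatisfiable formula, any weights $\theta$, and any $P\in\mathcal U(\theta)$. In a given round, round each weight vector to its heavier mode. The resulting assignment falsifies some clause, which is drawn with probability at least $1/m$. Each of its variables takes its rounded value with conditional probability at least $\frac12-\rho$. So each round ends with a satisfied clause with probability at most $q$. Thus $\pi^\star$ chooses the unsatisfiable formula, and its value is at least $\frac H2(1-q^N)$.

**Coverage.** Write $\psi=\psi_+\mathbf 1+\psi_-u$, where $\mathbf 1=(1,1)^\top$ and $u=(1,-1)^\top$. We have $|\psi_+|\le H$. Along $\pi^\star$, $\psi_-=0$ outside the rounds.

Under any $P\in\mathcal U(\theta^0)$, round $j$ is reached with probability at most $q^{j-1}$. For every $\theta$, each successor of a state in that round has robust value in $[\frac H2(1-q^{N-j}),\frac H2]$. Truncation at $\alpha$ does not increase differences. Hence
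$$\mathbb E\psi_-^2\le H^2q^{j-1}q^{2(N-j)}\le H^2\gamma^2,\qquad \mathbb E\,\psi\psi^\top\preceq2H^2(\mathbf 1\mathbf 1^\top+\gamma^2uu^\top).$$

The feature vectors in the data are $\frac12\mathbf 1\pm\gamma u$. With probability at least $1-2He^{-K/8}$, each occurs at least $K/8$ times at every stage. This follows from Hoeffding's inequality, since each has probability at least $\frac38$. Writing the two counts as $K_\pm$, the sum in (1) has quadratic form
$$K_+(\tfrac12A+B)^2+K_-(\tfrac12A-B)^2,\qquad A=\langle x,\mathbf 1\rangle,\quad B=\gamma\langle x,u\rangle .$$
It suffices to compare this with the sharper bound available because all values are at most $H/2$. Indeed $|\psi_+|\le H/2$ and $\mathbb E\psi_-^2\le H^2\gamma^2/4$, so $\mathbb E\langle x,\psi\rangle^2\le\frac{H^2}2(A^2+B^2)$. The quadratic form above is at least $\frac K8(\frac12A^2+2B^2)\ge\frac K{16}(A^2+B^2)$. So (1) holds with $C^{\pi^\star}=16$.

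**Hardness.** Suppose a learner attains $\mathbb E\,\mathrm{SubOpt}\le H/8$. Since $q^N\le\frac1{16}$, its first action selects the unsatisfiable formula with probability at least $0.7$.

The tables can be built without knowing $x^*$. The dataset is within TV distance $KH\gamma=o(1)$ of one generated by fair coins. We can therefore identify the unsatisfiable member of any such pair with probability at least $\frac23$ in polynomial time. Repetition makes the error exponentially small.

Given a satisfiable 3-CNF formula $F$, apply this procedure to $F\wedge x_j$ and $F\wedge\neg x_j$, and keep the formula that was not selected. If both are satisfiable, either choice is acceptable. Doing this for $j=1,\dots,n$ finds a satisfying assignment with high probability, and we verify it before accepting. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
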